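# A Short Proof of Safe Transfer for Hierarchical Projection Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection Transfer Learning (ProjectionTL), introduced by Pal and Gu (2026), draws regression coefficients from a Gaussian posterior guided by external sources and sparsifies each draw with a weighted LASSO. Their main theorem states that the projected posterior contracts at the target-only sparse rate, whether or not the sources are informative. We give a short, self-contained proof of the full theorem. Under the joint law of the data and the draw, sampling noise and posterior noise form a single sub-Gaussian vector, so one union bound and the LASSO basic inequality suffice. The resulting bound is finite-sample and has explicit constants. The same calculation gives their model selection theorem.

## 1 Introduction

A study with few observations can often draw on coefficients estimated in related populations. Since the relevance of those populations is unknown, a method that uses them should do no worse, in rate, than one that ignores them. The aim of this note is to prove such a guarantee for ProjectionTL with as little machinery as possible.

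High-dimensional transfer was studied for one source by Bastani (2021), for several by Li, Cai and Li (2022), and through a source-guided horseshoe prior by Lai, Madrid Padilla and Gu (2026). A separate literature first fits a dense Bayesian model and imposes sparsity afterwards (Hahn and Carvalho, 2015; Piironen, Paasiniemi and Vehtari, 2020). For a single dataset, Pal and Ghosal (2024a) apply a LASSO map to conjugate normal draws and obtain contraction and selection consistency. Pal and Ghosal (2024b) treat grouped predictors.

The closest work is Pal and Gu (2026), who combine these two ideas. Their prior centre, variance and penalty weights all depend on the target responses. They describe a proof that controls the score of the dense posterior, uniformly over the source weights, and then passes that control through the projection.

We keep their division into score and projection, and reduce the first part to one tail bound. An argument conditional on the data has to control the posterior mean under the sampling law, control the fluctuation around it under the posterior, and integrate over the hyperparameters. We instead place the data and the draw on one probability space. The normal equation of the draw then contains one noise vector and one drift term. The noise has an immediate exponential moment bound, and the drift is bounded pathwise. Nothing about the posterior of the source weights, or the size of the singular values of the design, is needed.

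The ingredients are classical. Generating a Gaussian draw from a perturbed normal equation is a known sampling device (Papandreou and Yuille, 2010), and bounding expected posterior mass is standard (Ghosal and van der Vaart, 2017). The projection step is the usual LASSO argument (Bickel, Ritov and Tsybakov, 2009; Bühlmann and van de Geer, 2011), written out here in full. The supplement of Pal and Gu (2026) and the proofs of Pal and Ghosal (2024a,b) could not be consulted. Our comparison therefore rests on the outline in Pal and Gu's main text and is not line by line.

The note makes two contributions. First, it proves Theorem 1 of Pal and Gu from one lemma, with explicit constants and an explicit failure probability. Second, it deduces their Theorem 2 from the same calculation and gives a condition under which their restriction on the variance can be removed.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 discusses their scope. Supplement A contains the entire proof of the main theorem. Supplement B proves the two corollaries.

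## 2 Methodology

### 2.1 Problem Setup and Notation

The target model is $Y=X\beta^0+\varepsilon$, with a fixed design $X\in\mathbb R^{n\times p}$. Let $S$ be the support of $\beta^0$ and $s_0=|S|$. We write $\mathcal D$ for the target and source data together, and $P_0$ for their law. Limits are taken in the high-dimensional regime $n,p\to\infty$.

### 2.2 Source-Guided Posterior (Stage 1)

Each of $K$ source estimates is rescaled to the length of a target pilot estimate. The rescaled vectors form the matrix $W=[w_1,\dots,w_K,0]$. The prior is $\beta\mid\eta,\sigma^2\sim N_p(\mu,\sigma^2\tau_n^{-1}I)$, where $\mu=W\eta$, the vector $\eta$ lies in the probability simplex, and $\tau_n>0$ is deterministic. With a Gaussian working likelihood,

$$
\beta\mid\mathcal D,\eta,\sigma^2\sim N_p\big(G^{-1}(X^{\mathrm T}Y+\tau_n\mu),\ \sigma^2G^{-1}\big),
\qquad G=X^{\mathrm T}X+\tau_nI. \tag{1}
$$

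ProjectionTL gives $\eta$ a data-driven Dirichlet prior and $\sigma^2$ an inverse-gamma prior. We allow $(\eta,\sigma)$ to have **any** conditional law given $\mathcal D$.

### 2.3 Weighted Projection (Stage 2)

Given data-dependent penalty factors $d_j>0$, each draw $\beta$ is mapped to a minimizer $\beta^*$ of

$$
F(u)=\frac1{2n}\|X(\beta-u)\|_2^2+\lambda_n\sum_{j=1}^pd_j|u_j|. \tag{2}
$$

Any measurable choice of minimizer is allowed. We write $\Pi(\cdot\mid\mathcal D)$ for the resulting posterior, and $\mathbb P$ for the joint law of the data and the draw. Thus, for every event $E$,

$$
\mathbb P(E)=E_0\,\Pi(E\mid\mathcal D). \tag{3}
$$

## 3 Theoretical Results

### 3.1 Posterior Contraction

The conditions below are Assumptions 1–4 of Pal and Gu, without their lower bound on $\sigma$.

**Assumption 1 (Design, noise and variance).** Each column of $X$ has norm $\sqrt n$. The errors are independent and satisfy $E_0e^{t\varepsilon_i}\le e^{\sigma_0^2t^2/2}$ for all real $t$. The variance used in (1) satisfies $\sigma\le\bar\sigma$ for a constant $\bar\sigma$.

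**Assumption 2 (Compatibility and restricted eigenvalue).** Let $C_D=(4d_{\max}+d_{\min})/(3d_{\min})$, with $d_{\min},d_{\max}$ as in Assumption 4. There are constants $\kappa,\kappa_2>0$ such that every $h$ with $\|h_{S^c}\|_1\le C_D\|h_S\|_1$ satisfies

$$
\text{(a)}\quad \kappa\|h_S\|_1\le\sqrt{s_0/n}\,\|Xh\|_2,
\qquad\qquad
\text{(b)}\quad \kappa_2\|h\|_2\le\|Xh\|_2/\sqrt n .
$$

**Assumption 3 (Source size).** For a deterministic sequence $B_n$, the event $\Omega_n=\{\max_k\|w_k\|_2\le B_n\}$ has $P_0(\Omega_n)\to1$, and

$$
\Delta_n:=\tau_n(B_n+\|\beta^0\|_2)/n=o(\lambda_n).
$$

**Assumption 4 (Penalty factors).** There are constants such that $0<d_{\min}\le d_j\le d_{\max}<\infty$ for all $j$.

Pal and Gu state Assumption 3 for vectors $\widehat\omega_k$, which their Section 3 identifies with the rescaled columns of $W$. We follow that identification. A bound on the raw estimates would not constrain $\mu$, because their lengths cancel in the rescaling.

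Put $\sigma_+^2=\sigma_0^2+\bar\sigma^2$, and define the score of a draw by

$$
g=n^{-1}X^{\mathrm T}X(\beta-\beta^0).
$$

The following lemma is the only probabilistic step.

**Lemma 3.1 (Score bound).** *Under Assumption 1, for every $t>0$,*

$$
\mathbb P\Big(\|g\|_\infty>t+\frac{\tau_n}{n}\|\mu-\beta^0\|_2\Big)\le2p\exp\Big(-\frac{nt^2}{2\sigma_+^2}\Big).
$$

Apart from the drift term, this is the familiar bound on $\|X^{\mathrm T}\varepsilon/n\|_\infty$ with $\sigma_0$ replaced by $\sigma_+$. Projecting a posterior draw therefore behaves like running a LASSO on noisier data.

**Theorem 1 (Contraction of the projected posterior).** *Let Assumptions 1–4 hold, with $\lambda_n=A\sqrt{(\log p)/n}$ for a constant $A\ge16\sigma_+/d_{\min}$. Put $L=A(4d_{\max}+d_{\min})/(2\kappa)$. Whenever $\Delta_n\le\lambda_nd_{\min}/8$, and hence for all large $n$, each of*

$$
\Pi\Big(\frac1n\|X(\beta^*-\beta^0)\|_2^2>L^2\,\frac{s_0\log p}{n}\ \Big|\ \mathcal D\Big),
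\qquad
\Pi\Big(\|\beta^*-\beta^0\|_2>\frac{L}{\kappa_2}\sqrt{\frac{s_0\log p}{n}}\ \Big|\ \mathcal D\Big)
$$

*has $P_0$-expectation at most $2/p+P_0(\Omega_n^c)$. In particular, both tend to zero in $P_0$-probability. The first conclusion does not use Assumption 2(b).*

Taking $M=\max(L^2,L/\kappa_2)$ gives Theorem 1 of Pal and Gu, and $M=L^2$ suffices for its prediction part. The bound is the same for every rule that chooses the source weights from the data, and $K$ may grow with $n$.

### 3.2 Selection Consistency and Unrestricted Variance

Neither result in this subsection is needed for Theorem 1. Let $\Sigma=X^{\mathrm T}X/n$, with blocks $\Sigma_{11}=\Sigma_{S,S}$ and $\Sigma_{21}=\Sigma_{S^c,S}$. Let $D=\operatorname{diag}(d_j)$ and $z=\operatorname{sgn}(\beta^0_S)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Assumption 5 (Irrepresentability and signal strength).** There are constants $\gamma\in(0,1)$, $C_{\rm inv}$ and $C_{\rm sel}$ such that, with probability tending to one, $\Sigma_{11}$ is invertible and

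$$
\|\Sigma_{11}^{-1}\|_\infty\le C_{\rm inv},\qquad
\|D_{S^c}^{-1}\Sigma_{21}\Sigma_{11}^{-1}\|_\infty\le C_{\rm sel},\qquad
\|D_{S^c}^{-1}\Sigma_{21}\Sigma_{11}^{-1}D_Sz\|_\infty\le1-\gamma .
$$

Moreover, $\sqrt{(\log p)/n}\ll\lambda_n\ll\min_{j\in S}|\beta_j^0|$.

**Corollary 1 (Sign recovery).** *Under Assumptions 1 and 3–5,*

$$
\inf_{0<\sigma\le\bar\sigma}\Pi(\operatorname{sgn}\beta^*=\operatorname{sgn}\beta^0\mid\mathcal D,\sigma)\to1\quad\text{in }P_0\text{-probability}.
$$

This contains Theorem 2 of Pal and Gu and does not need their uniqueness assumption. The next result replaces the assumed bound on $\sigma$ by a condition on the prior precision.

**Corollary 2 (Unrestricted variance).** *Let $\sigma^2$ follow its posterior under an Inverse-Gamma$(\nu,\nu)$ prior, and suppose that $\tau_n(B_n+\|\beta^0\|_2)^2\le cn$ for a constant $c$. Put $\bar\sigma^2=4\nu+4\sigma_0^2+2c$. Then the two convergence statements of Theorem 1 hold without the requirement $\sigma\le\bar\sigma$.*

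By Assumption 3, the added condition holds whenever $B_n+\|\beta^0\|_2=O(\sqrt{n/\log p})$.

## 4 Discussion

The sources enter the proof only through the number $\tau_n\|\mu-\beta^0\|_2$ and the bounds on $\sigma$ and $d_j$. They may therefore depend on the target errors in any way. For example, in the multi-modal version of ProjectionTL, each $\mu_j$ is a convex combination of zero and the calibrated coefficients $\widehat b_{kj}$. Hence $\|\mu\|_2^2\le\sum_k\|\widehat b_k\|_2^2$. If $B_n^2$ bounds this sum with probability tending to one, Theorem 1 applies without splitting the target sample.

The argument does require that $\tau_n$ not be chosen from $Y$. It does not address Pal and Gu's faster rate under informative sources or their coverage theorem.

## Supplement A: Proof of the Main Theorem

**Proof of Lemma 3.1.** Realize the draw (1) by $G\beta=X^{\mathrm T}Y+\tau_n\mu+\sigma Z$, where $Z\sim N_p(0,G)$ is independent of $(\mathcal D,\eta,\sigma)$. Subtracting $G\beta^0$ and multiplying by $R=X^{\mathrm T}XG^{-1}$ gives

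$$
ng=R\xi+\tau_nR(\mu-\beta^0),\qquad \xi=X^{\mathrm T}\varepsilon+\sigma Z. \tag{4}
$$

On an eigenvector of $X^{\mathrm T}X$ with eigenvalue $\ell\ge0$, the symmetric matrices $R$ and $RGR$ act as $\ell/(\ell+\tau_n)\le1$ and $\ell^2/(\ell+\tau_n)\le\ell$. Hence the last term of the first equation in (4) has norm at most $\tau_n\|\mu-\beta^0\|_2$, and $(RGR)_{jj}\le(X^{\mathrm T}X)_{jj}=n$.

For any fixed $u\in\mathbb R^p$, integrate out $Z$ and then use $\sigma\le\bar\sigma$ and $\|Xu\|_2^2\le u^{\mathrm T}Gu$:

$$
\mathbb E\,e^{u^{\mathrm T}\xi}
=\mathbb E\,e^{(Xu)^{\mathrm T}\varepsilon+\sigma^2u^{\mathrm T}Gu/2}
\le e^{\sigma_+^2u^{\mathrm T}Gu/2}.
$$

The choice $u=aRe_j$ gives $\mathbb E\,e^{a(R\xi)_j}\le e^{n\sigma_+^2a^2/2}$. Markov's inequality with $a=\pm t/\sigma_+^2$ and a union bound over $j$ yield

$$
\mathbb P(\|R\xi\|_\infty>nt)\le2p\,e^{-nt^2/(2\sigma_+^2)}. \tag{5}
$$

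Together with (4), this proves the lemma. ∎

**Proof of Theorem 1.** On $\Omega_n$ we have $\|\mu\|_2\le B_n$ by convexity, so the drift term in Lemma 3.1 is at most $\Delta_n\le\lambda_nd_{\min}/8$. Apply the lemma with $t=\lambda_nd_{\min}/8$, for which $nt^2/(2\sigma_+^2)\ge2\log p$. It shows that $\|g\|_\infty\le\lambda_nd_{\min}/4$ outside an event of $\mathbb P$-probability at most $2/p+P_0(\Omega_n^c)$.

Outside that event, put $h=\beta^*-\beta^0$ and expand $F(\beta^*)\le F(\beta^0)$:

$$
\begin{aligned}
\frac1{2n}\|Xh\|_2^2
&\le g^{\mathrm T}h+\lambda_n\sum_jd_j\big(|\beta_j^0|-|\beta_j^0+h_j|\big)\\
&\le\lambda_n\Big(\tfrac14d_{\min}\|h\|_1+d_{\max}\|h_S\|_1-d_{\min}\|h_{S^c}\|_1\Big)\\
&=\tfrac34\lambda_nd_{\min}\big(C_D\|h_S\|_1-\|h_{S^c}\|_1\big).
\end{aligned}
$$

The left side is nonnegative, so $h$ lies in the cone of Assumption 2. Dropping $\|h_{S^c}\|_1$ and bounding $\|h_S\|_1$ by part (a) gives

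$$
\frac{\|Xh\|_2}{\sqrt n}\le\frac{3d_{\min}C_D}{2\kappa}\,\lambda_n\sqrt{s_0}=L\sqrt{\frac{s_0\log p}{n}} .
$$

By part (b), $\kappa_2\|h\|_2$ obeys the same bound. The expectation bounds now follow from (3), and convergence in probability from Markov's inequality. ∎

## Supplement B: Proofs of the Corollaries

**Proof of Corollary 1.** Fix $\delta>0$ with $\delta(d_{\min}^{-1}+C_{\rm sel})<\gamma$. The function $N(\sigma)=n^{-1}\|R(X^{\mathrm T}\varepsilon+\sigma Z)\|_\infty$ is convex, so its maximum on $[0,\bar\sigma]$ is attained at an endpoint. By (4), on $\Omega_n$ and once $\Delta_n\le\delta\lambda_n/2$,

$$
\sup_{0<\sigma\le\bar\sigma}\Pi(\|g\|_\infty>\delta\lambda_n\mid\mathcal D,\sigma)
\le\mathbb P\big(\max\{N(0),N(\bar\sigma)\}>\delta\lambda_n/2\ \big|\ \mathcal D\big).
$$

By (5), applied at both endpoints, the right side has mean at most $4p\exp\{-n\delta^2\lambda_n^2/(8\sigma_+^2)\}\to0$.

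It remains to recover the signs when $\|g\|_\infty\le\delta\lambda_n$ and the bounds of Assumption 5 hold. We use the primal–dual witness construction of Wainwright (2009). Set

$$
u_{S^c}=0,\qquad u_S=\beta_S^0+\Sigma_{11}^{-1}(g_S-\lambda_nD_Sz),\qquad q=\Sigma(\beta-u)=g-\Sigma(u-\beta^0).
$$

Since $\|u-\beta^0\|_\infty\le C_{\rm inv}(\delta+d_{\max})\lambda_n$, we have $\operatorname{sgn}u=\operatorname{sgn}\beta^0$ for large $n$. Also $q_S=\lambda_nD_Sz$, and

$$
\|D_{S^c}^{-1}q_{S^c}\|_\infty\le\lambda_n(\delta d_{\min}^{-1}+\delta C_{\rm sel}+1-\gamma)<\lambda_n .
$$

Because $q^{\mathrm T}u=\lambda_n\sum_jd_j|u_j|$, every $b\in\mathbb R^p$ satisfies

$$
F(b)-F(u)=\frac1{2n}\|X(b-u)\|_2^2+\sum_j\big(\lambda_nd_j|b_j|-q_jb_j\big).
$$

All terms are nonnegative. They all vanish only if $b_{S^c}=0$ and $X(b-u)=0$, which forces $b=u$ because $\Sigma_{11}$ is invertible. Hence $\beta^*=u$. ∎

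**Proof of Corollary 2.** By conjugacy, given $(\mathcal D,\eta)$, the variance $\sigma^2$ has the law of $(2\nu+Q)/\chi^2_{n+2\nu}$, where

$$
Q=\min_b\big\{\|Y-Xb\|_2^2+\tau_n\|b-\mu\|_2^2\big\}\le\|\varepsilon\|_2^2+\tau_n\|\beta^0-\mu\|_2^2 .
$$

On $\Omega_n$, the last term is at most $cn$. The errors have variances at most $\sigma_0^2$ and uniformly bounded fourth moments. Chebyshev's inequality therefore gives $\|\varepsilon\|_2^2\le2\sigma_0^2n$ and $\chi^2_{n+2\nu}\ge n/2$ with probability tending to one, so $\mathbb P(\sigma>\bar\sigma)\to0$.

Replace $\sigma$ by $\min(\sigma,\bar\sigma)$ in the realization of the draw used for (4). Theorem 1 applies to the modified draw, which equals the original one with $\mathbb P$-probability tending to one. The result follows from (3) and Markov's inequality. ∎
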